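\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,natbib,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\NN}{\mathrm{NN}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\tO}{\widetilde{O}}

\title{Near-Optimal Comparison-based Search\\ with Only a Nearest-Neighbor Index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how to find a target in a catalog $\X\subseteq\R^d$ by asking a user which of two catalog objects is closer to it, when objects and their features can be obtained only from a nearest-neighbor index.
Answers follow the probit model of Chumbalov, Maystre and Grossglauser, with a known noise level $\sigma\ge0$.
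These authors proved that their search converges when $\X=\R^d$.
We give an algorithm for \emph{every} closed catalog.
From an object within distance $R$ of the target, it reaches distance $\varepsilon$ with high probability after $\tO(d\log(R/\varepsilon)+d^2\sigma^2/\varepsilon^2)$ comparisons.
Up to logarithmic factors, this is optimal in the worst case over catalogs.
The algorithm makes $\tO(d^{10}\log(R/\varepsilon))$ calls to an exact index, and no bound depends on the number of objects.
If the index has relative error $\eta\le10^{-3}$, the number of calls grows by a factor $e^{O(\eta d)}$, and we show that $e^{\Omega(\eta d)}$ calls can be necessary.
As an application, a hidden member of any family in $\{0,1\}^d$ that admits efficient linear optimization, such as the perfect matchings of a graph, can be found in polynomial time from $\tO(d)$ noiseless comparisons between members.
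\end{abstract}

\section{Introduction}

A user who cannot describe the object she wants can often still say which of two objects resembles it more.
A search engine built on such answers has two costs.
One is the number of questions put to the user.
The other is the computation that selects them, and for a large catalog this computation cannot afford to visit every object.

\citet{chumbalov} proposed a design that addresses both costs.
Their algorithm, \textsc{GaussSearch}, keeps a Gaussian belief whose size does not depend on the catalog.
It generates ideal query points from this belief, and it uses a nearest-neighbor index to turn them into objects that can be displayed.
They prove convergence, without a rate, in the dense case where every point of $\R^d$ is an object.
In that case the index has nothing to do.

On other catalogs the design faces two obstacles.
First, the objects returned by the index may be far from the requested points, so their bisector need not pass near the belief.
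Second, the target may be hidden by other objects.
Suppose that the catalog consists of a hyperplane and a target at distance one from it.
A standard Gaussian sample centered at the target itself is at distance about $\sqrt d$ from the target, and the index almost always maps it to the hyperplane.
It is therefore not clear that an index is enough for efficient search in high dimension, even with noiseless answers.

We show that it is enough, and that in the worst case it costs the user only logarithmic factors.
We make three contributions.

First, we give an algorithm, \textsc{IndexSearch}, for an arbitrary closed catalog and probit noise of known level $\sigma$.
It reduces the distance to a target in the catalog from $R$ to $\varepsilon$ with
\[
\tO\!\left(d\log\frac R\varepsilon+\frac{d^2\sigma^2}{\varepsilon^2}\right)
\]
comparisons and $\tO(d^{10}\log(R/\varepsilon))$ calls to an exact index.
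Up to logarithms, this many comparisons are needed even when the catalog is a full ball and computation is free.
If only an upper bound on the noise is known, the guarantee holds with $d^3$ in place of $d^2$.

Second, we determine how accurate the index must be.
For relative error $\eta\le10^{-3}$, polynomially many calls suffice on all catalogs if and only if $\eta=O(\log d/d)$.

Third, because the catalog is never listed, it may be exponentially large or infinite.
We obtain efficient search over matchings, spanning trees, sparse vectors, low-rank matrices, and every other closed set with an efficient Euclidean projection.

Our results concern the non-blind setting, since the index returns feature vectors.
The constants in our bounds are very large, and we make no claim about practical performance.

Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:prelim} defines the model.
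Section~\ref{sec:search} develops the algorithm and states its guarantees.
Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes.
The main text sketches the arguments, and the supplementary material contains complete proofs.

\section{Related Work}\label{sec:related}

\paragraph{Comparison-Based Search.}
The convergence theorem of \citet{chumbalov}, like the analysis of \citet{canal}, assumes that pairs with a desired bisector are available.
Guarantees for general catalogs have instead used the full list of $n$ objects.
The noisy search of \citet{lim} has a query bound that is exponential in $d$.
The bound of \citet{karbasi} is polynomial in a doubling constant, which can itself be exponential in $d$.
Recently, \citet{conroy} proved that every finite subset of $\R^d$ has a bisector with an $\Omega(1/d)$ fraction of the points on each side.
This gives a tree, built from the whole catalog, that finds the target with $O(d\log n)$ noiseless comparisons.
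Their query bound is better than ours when $n$ is much smaller than $R/\varepsilon$, but it does not address probit noise or access through an index.

\paragraph{Optimization and Learning through Oracles.}
Building on \citet{kane}, \citet{cohen} minimize a hidden linear function over a family in $\{0,1\}^d$ by comparing its members.
Their result for bounded integer weights identifies a target with $O(d\log d)$ exact comparisons that also report ties.
For a general family, their running time is polynomial in the number of members, and they give efficient algorithms for several particular families.
Corollary~\ref{cor} concerns a more special objective, the distance to a member, and is efficient for every family that admits efficient linear optimization.
\citet{black} show that reconstructing a whole catalog from nearest-neighbor calls can take exponentially many calls.
Our Theorem~\ref{thm:index} adapts their two-point example to approximate indexes.

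\paragraph{Cutting Planes and Linear Bandits.}
We borrow several tools.
Cuts through an approximate centroid come from \citet{bertsimas}, and setting aside directions that are already thin comes from \citet{lobel}.
Differences between objects of equal or nearly equal value are used by \citet{kane} and \citet{cohen}.
From linear bandits we take the determinant potential \citep{abbasi}, the Gaussian perturbation of a ridge estimate \citep{agrawal}, and the principle of keeping the design independent of the noise that enters the estimate \citep{auer}.
The new steps are Lemmas~\ref{lem:pair} and~\ref{lem:propose}.
Together they show that Gaussian calls to the index produce either an informative pair or an object closer to the target.

\section{Preliminaries}\label{sec:prelim}

The \emph{catalog} is a nonempty closed set $\X\subseteq\R^d$, and we identify objects with their feature vectors.
The user has a target $x_t\in\R^d$ in mind.
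The main case is $x_t\in\X$, but our upper bound also covers other targets.
For distinct objects $p$ and $q$, the signed distance from a point $y$ to their bisector is
\[
s_{pq}(y)=\frac{\|y-q\|^2-\|y-p\|^2}{2\|p-q\|}.
\]
A comparison returns $Y=+1$ if the user chooses $p$ and $Y=-1$ otherwise.
As in \citet{chumbalov}, conditionally on the past,
\begin{equation}\label{eq:probit}
\Pr(Y=+1)=\Phi\big(s_{pq}(x_t)/\sigma\big),
\end{equation}
where $\Phi$ is the standard normal distribution function.
For $\sigma=0$, answers are correct and ties are broken arbitrarily.
A pair may be shown repeatedly.
The user gives no other feedback, and in particular is not asked to recognize the target.

An \emph{index with error $\eta$} is a measurable map $\NN:\R^d\to\X$ such that
\[
\|\NN(z)-z\|^2\le(1+\eta)\,\dist(z,\X)^2\qquad\text{for all }z\in\R^d.
\]
It is \emph{exact} if $\eta=0$.
A search algorithm is given $\sigma$, $\eta$, a radius $R$ and one object $p_0$ with $\|p_0-x_t\|\le R$.
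It may display or output only $p_0$ and objects that the index has returned.
We count comparisons, index calls, and arithmetic operations on real numbers, including random draws.

We write $\|u\|_S^2=u^TSu$, and $B(y,r)$ for a closed ball.
For accuracy $\varepsilon$ and failure probability $\delta$, the notation $\tO$ hides powers of $\log(2d)$, $\log(1/\delta)$ and $\log\log(4R/\varepsilon)$.

\section{Search through an Index}\label{sec:search}

The search proceeds in phases.
Each phase starts from an object within distance $r$ of the target and looks for one within distance $0.98r$.
Until Section~\ref{sec:conv}, we describe a single phase.
We translate and rescale the space, together with $\sigma$, so that the current object is $0$ and $r=1$.
Writing $x$ for the target in these coordinates, we assume
\begin{equation}\label{eq:phase}
0\in\X,\qquad\|x\|\le1,\qquad\dist(x,\X)\le0.01,\qquad\eta\le10^{-3}.
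\end{equation}
Adding zero coordinates if necessary, we also assume $d\ge3$.
For a sufficiently large absolute constant $C$, let
\begin{equation}\label{eq:param}
\Lambda=4.2\ln d+C(1+\eta d),\qquad
\tau=\frac1{C\sqrt{d\ln d}},\qquad
\rho=\frac{\tau}{200\,d^{3/2}}.
\end{equation}
We describe a pair $(p,q)$ by the affine function
\[
f_{pq}(y)=\frac{\|y-q\|^2-\|y-p\|^2}{2N_{pq}}=u_{pq}^Ty+b_{pq},
\qquad N_{pq}=1+\|p\|^2+\|q\|^2.
\]
Thus $u_{pq}=(p-q)/N_{pq}$, $\|u_{pq}\|\le1$ and $f_{pq}=\|u_{pq}\|\,s_{pq}$.

\paragraph{The Model.}
We maintain a convex body $K$ that contains the target, and a covariance matrix $\Gamma$.
The body tells us where a useful bisector should pass.
The covariance tells us which directions have not yet been covered by a usable pair.
Three routines support this model.

\begin{lemma}\label{lem:test}
Let $p\ne q$ be objects, $s=s_{pq}(x)$ and $\gamma\in(0,1)$.
\begin{enumerate}
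\item[(a)] The routine \textsc{Test} uses $O((1+\sigma^2/\tau^2)\ln(2/\gamma))$ comparisons and declares a winner or a tie.
With probability at least $1-\gamma$, its verdict is \emph{valid}: a winner is at least as close to $x$ as the other object, and a tie implies $|s|\le\min\{\tau,\sigma/2\}$.
\item[(b)] If $|s|\le\min\{\tau,\sigma/2\}$, the routine \textsc{Measure} uses $O((1+\sigma^2/\tau^2)\ln^2d)$ comparisons and returns $\hat s\in[-2\tau,2\tau]$ with $|\E\hat s-s|\le\tau/\sqrt d$.
\end{enumerate}
\end{lemma}

\begin{lemma}\label{lem:center}
Let $K$ be the intersection of $B(0,2)$ with polynomially many half-spaces, and suppose that $K$ contains a ball of radius $\rho$.
In time polynomial in $d$ and $\ln(1/\gamma)$, the routine \textsc{Center} returns a point $c$ and a matrix $S\succ0$.
With probability at least $1-\gamma$, they are \emph{valid}: $c\in K$ and, for all $u\ne0$,
\begin{enumerate}
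\item[(a)] $|u^T(y-c)|\le\|u\|_S$ for all $y\in K$;
\item[(b)] the half-space $\{y:u^T(y-c)\le\|u\|_S/(100d)\}$ contains at most $3/4$ of the volume of $K$.
\end{enumerate}
\end{lemma}

Unless stated otherwise, \textsc{Test} and \textsc{Center} are called with $\gamma=d^{-C}$.

\subsection{Choosing the Next Query}

We look for a pair that is almost equidistant from $c$ and whose direction still has noticeable variance.
Formally, $(p,q)$ is \emph{admissible} for $(c,\Gamma)$ if
\[
|f_{pq}(c)|\le\rho\qquad\text{and}\qquad\|u_{pq}\|_\Gamma^2\ge10^{-9}/d.
\]
Call a point $v$ \emph{responsive} if the object $p=\NN(v)$ is clearly closer to it than the current object is:
\[
\|v\|^2-\|v-p\|^2=2v^Tp-\|p\|^2>1.
\]
Let $m=\lceil20\ln d/\rho\rceil$ and $M=100m\lceil C\ln d\rceil$, so that $M=O(d^2\ln^{5/2}d)$.

\begin{lemma}\label{lem:pair}
Let $0\prec\Gamma\preceq I/\Lambda$ and $\|c\|\le2$.
Suppose that $v\sim\N(0,\Gamma)$ is responsive with probability at least $0.05$.
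Then, with probability at least $1-0.97^{C\ln d}$, the objects returned for $M$ independent samples from $\N(0,\Gamma)$ include an admissible pair.
\end{lemma}

\begin{proof}[Proof sketch]
A responsive sample is strongly correlated with its own object.
Since $\Gamma$ is small, it is unlikely to be as strongly correlated with the object of another sample.
The difference of the two objects therefore has noticeable variance under $\Gamma$.
This holds for all pairs among more than $m$ of the samples, and two of those objects must be almost equidistant from $c$.
\end{proof}

\subsection{Updating the Model}

Algorithm~\ref{alg:explore} uses each admissible pair in one of three ways.
If $K$ is already thin in the direction of the pair, the component of $x$ in that direction can be read from $c$.
If the user prefers one of the objects, we cut $K$.
If the user is undecided, the bisector is close to $x$, and the pair can later be used to measure that component.
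We postpone these measurements until $\Gamma$ is final, so that their noise has no influence on the choice of pairs.

\begin{algorithm}[ht]
\caption{\textsc{Explore}}\label{alg:explore}
\begin{algorithmic}[1]
\STATE $K\gets B(0,2)$, $\Gamma\gets I/\Lambda$
\LOOP
\STATE $(c,S)\gets\textsc{Center}(K)$
\STATE Call the index on $M$ independent samples from $\N(0,\Gamma)$.
\STATE If no two returned objects form an admissible pair, \textbf{return} $\Gamma$ and the recorded pairs.
\STATE Take an admissible pair $(p,q)$ and let $u=u_{pq}$.
\IF{$\|u\|_S\le\tau/\sqrt d$}
\STATE Record $(p,q)$ with value $u^Tc$, and set $\Gamma^{-1}\gets\Gamma^{-1}+d\,uu^T$.
\ELSIF{$\textsc{Test}(p,q)$ declares a tie}
\STATE Record $(p,q)$ as pending, and set $\Gamma^{-1}\gets\Gamma^{-1}+d\,uu^T$.
\ELSE
\STATE Name the pair so that $p$ is the winner, and set $K\gets K\cap\{f_{pq}\ge-\rho\}$.
\ENDIF
\ENDLOOP
\end{algorithmic}
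\end{algorithm}

\begin{lemma}\label{lem:explore}
With probability at least $0.99$, the following statements all hold.
\textsc{Explore} stops after $O(d\ln d)$ rounds.
All its calls to \textsc{Test} and \textsc{Center} are valid, and $x\in K$ throughout.
The number $k$ of recorded pairs satisfies $k\tau^2\le1$.
For the final $\Gamma$, a sample from $\N(0,\Gamma)$ is responsive with probability less than $0.05$.
\end{lemma}

\subsection{Proposing and Selecting a Closer Object}

Let $u_i^Ty+b_i$, for $i\le k$, be the affine functions of the recorded pairs, and let $\nu_i$ be their values.
The routine \textsc{Propose} first gives each pending pair the value $\nu_i=\|u_i\|\hat s_i-b_i$, where $\hat s_i$ comes from \textsc{Measure}.
Every $\nu_i$ is then an estimate of $u_i^Tx$.
Next, it forms the ridge estimate
\[
\mu=d\,\Gamma\sum_{i\le k}\nu_iu_i.
\]
Let $\theta=0.46$, $\kappa=0.001$ and $M'=\lceil6\exp((\Lambda+1)/(2\theta^2))\rceil$.
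The routine calls the index on the points
\[
z_j=\frac{\mu+\theta v_j}{1+\theta+\kappa},\qquad v_j\sim\N(0,\Gamma)\text{ independently},\qquad j\le M'.
\]
Its output $P$ consists of $0$ and the returned objects that lie in $B(0,2)$.
Since $4.2/(2\theta^2)<10$, we have $M'=O(d^{10}e^{O(\eta d)})$.

\begin{lemma}\label{lem:propose}
Condition on any execution of \textsc{Explore} with the properties in Lemma~\ref{lem:explore}.
With probability at least $0.97$, some $p\in P$ satisfies $\|p-x\|^2\le0.94$.
\end{lemma}

\begin{proof}[Proof sketch]
Most of $\N(0,\Gamma)$ lies in a symmetric convex set $A$ of points for which no object is much closer than $0$.
The measurement noise in $\mu$ lies in a small multiple of $A$.
The bias of $\mu$ may be as long as $x$ itself, but its squared Mahalanobis norm is at most $\Lambda+1$.
One of the $M'$ samples therefore cancels the bias up to an element of $A$.
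The resulting $z_j$ is a convex combination of $x$ and a point of $A$, with more than half of the weight on $x$.
This forces the index to return an object near $x$, even though $z_j$ itself may be far from $x$.
\end{proof}

The set $P$ is too large to be shown to the user.
A second cutting-plane loop groups it into $O(d)$ classes, within which all objects are almost equally far from $x$.
It then suffices to compare one object from each class.

\begin{lemma}\label{lem:select}
Let $P\subseteq\X\cap B(0,2)$ be finite and nonempty.
With probability at least $0.99$, the routine \textsc{Select} makes $O(d\ln d)$ calls to \textsc{Test}, performs $|P|\,d^{O(1)}$ other operations, and returns $q\in P$ with
\[
\|q-x\|^2\le\min_{p\in P}\|p-x\|^2+0.01.
\]
\end{lemma}

\subsection{Convergence of \textsc{IndexSearch}}\label{sec:conv}

A \emph{run} executes \textsc{Explore}, \textsc{Propose} and \textsc{Select} in turn.
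It is abandoned, and returns $0$, if a step is undefined or if it exceeds the resource bounds of the lemmas above.
To \emph{scan} a list of objects, we take the first one as the incumbent and \textsc{Test} each later object against the current incumbent, skipping it if the two are equal.
The incumbent is replaced only when the other object is declared the winner.
Algorithm~\ref{alg:main} gives the full procedure.

\begin{algorithm}[ht]
\caption{\textsc{IndexSearch}}\label{alg:main}
\begin{algorithmic}[1]
\STATE $J\gets\lceil\ln(R/\varepsilon)/\ln(1/0.98)\rceil$, $L\gets\lceil\log_2(2J/\delta)\rceil$
\FOR{$j=0,\dots,J-1$}
\STATE Take $p_j$ as the origin and $r_j=0.98^jR$ as the unit of length.
\STATE Perform $L$ independent runs.
\STATE Scan $p_j$ followed by the $L$ outputs, with $\gamma=\delta/(2JL)$. Let $p_{j+1}$ be the result.
\ENDFOR
\STATE \textbf{return} $p_J$
\end{algorithmic}
\end{algorithm}

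\begin{theorem}\label{thm:main}
Let $\X\subseteq\R^d$ be any closed catalog with an index of error $\eta\le10^{-3}$.
Suppose that answers follow~\eqref{eq:probit} with known $\sigma\ge0$, and that $\|p_0-x_t\|\le R$.
Let $0<\varepsilon\le R/2$ and $0<\delta<1/2$.
With probability at least $1-\delta$, \textsc{IndexSearch} returns an object $p$ with
\[
\|p-x_t\|\le\max\{\varepsilon,\ 100\,\dist(x_t,\X)\}.
\]
In particular, $\|p-x_t\|\le\varepsilon$ when $x_t\in\X$.
The algorithm always uses at most
\[
\tO\!\left(d\log\frac R\varepsilon+\frac{d^2\sigma^2}{\varepsilon^2}\right)\text{ comparisons}
\qquad\text{and}\qquad
\tO\!\left(d^{10}e^{O(\eta d)}\log\frac R\varepsilon\right)\text{ index calls}.
\]
Its number of arithmetic operations is at most $d^{O(1)}$ times the sum of these two bounds.
\end{theorem}

Only \textsc{Measure} depends on the exact form of the noise.
It can be removed at the cost of a factor $d$ in the noise term.

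\begin{proposition}\label{prop:robust}
Suppose only that each answer is correct with probability at least $\Phi(|s_{pq}(x_t)|/\sigma)$, conditionally on the past, for a known $\sigma>0$.
Then a variant of \textsc{IndexSearch} satisfies Theorem~\ref{thm:main} with $d^3\sigma^2/\varepsilon^2$ in place of $d^2\sigma^2/\varepsilon^2$.
\end{proposition}

If the target is in the catalog and distinct objects are more than $\varepsilon$ apart, Theorem~\ref{thm:main} identifies it exactly.
This applies to combinatorial catalogs.

\begin{corollary}\label{cor}
Let $\X\subseteq\{0,1\}^d$ be given by an oracle that maximizes linear functions over $\X$.
If $x_t\in\X$ and answers follow~\eqref{eq:probit} with known $\sigma$, then $x_t$ can be found with probability $1-\delta$ using $\tO(d+d^2\sigma^2)$ comparisons, $\tO(d^{10})$ oracle calls, and a number of operations polynomial in $d$, $\sigma$ and $\log(1/\delta)$.
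\end{corollary}

\begin{proof}
For $p\in\{0,1\}^d$, we have $\|z-p\|^2=\|z\|^2-\sum_i(2z_i-1)p_i$, so the oracle is an exact index.
Take any object as $p_0$, and take $R=\sqrt d$ and $\varepsilon=1/2$.
\end{proof}

Theorem~\ref{thm:main} also applies to sparse vectors and to low-rank matrices, whose indexes are hard thresholding and the truncated singular value decomposition.

\section{Lower Bounds}\label{sec:lower}

The number of comparisons in Theorem~\ref{thm:main} cannot be improved beyond logarithmic factors.
This follows from standard packing and hypercube arguments \citep{tsybakov}.

\begin{theorem}\label{thm:queries}
Let $\X=B(0,R)$ with an exact index, $p_0=0$ and $R\ge10\varepsilon$.
Suppose that an algorithm makes at most $Q$ comparisons and, for every target in $\X$, returns a point within distance $\varepsilon$ with probability at least $2/3$.
Then $Q=\Omega(d\log(R/\varepsilon)+d^2\sigma^2/\varepsilon^2)$.
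\end{theorem}

The exponential dependence on $\eta d$ is also necessary, however many comparisons are allowed.

\begin{theorem}\label{thm:index}
Let $0<\eta\le1$, $R=1$ and $\sigma=0$.
Suppose that an algorithm makes at most $Q$ index calls and finds the target with probability at least $2/3$, for every two-object catalog containing the target and every index with error $\eta$.
Then $Q\ge\frac23e^{\eta d/4}$.
\end{theorem}

\begin{proof}[Proof sketch]
The index can keep returning the known object unless a call points into a cap of measure $e^{-\Omega(\eta d)}$ around the unknown one.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

A sufficiently accurate nearest-neighbor index is all the access to a Euclidean catalog that comparison-based search needs.
Under probit noise of known level, every closed catalog can be searched with nearly the number of comparisons that the dense case requires, and with a number of index calls that does not depend on its size.
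It remains open how far the exponent $10$ can be reduced, and whether the rate $d^2\sigma^2/\varepsilon^2$ can be reached efficiently without knowing the noise law.

\appendix

\section{Supplementary Material}

Appendix~\ref{app:lemmas} proves Lemmas~\ref{lem:test}--\ref{lem:select}.
Appendix~\ref{app:main} proves Theorem~\ref{thm:main} and Proposition~\ref{prop:robust}.
Appendices~\ref{app:queries} and~\ref{app:index} prove the lower bounds.

We impose finitely many requirements on $C$.
Each holds for all sufficiently large $C$, uniformly in $d\ge3$, $\eta$ and $\sigma$.
Constants in $O(\cdot)$ may depend on $C$.

\section{Proofs of the Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma~\ref{lem:test}}

If $\sigma=0$, \textsc{Test} asks once and declares the chosen object the winner, and \textsc{Measure} returns $0$.
Now let $\sigma>0$, and put $\alpha=\min\{\tau/\sigma,1/2\}$ and $\psi=\E Y=2\Phi(s/\sigma)-1$.
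Note that $\alpha^{-2}\le4+\sigma^2/\tau^2$.

\emph{(a)} Let $\bar Y$ be the mean of $\lceil32\alpha^{-2}\ln(2/\gamma)\rceil$ answers.
Declare $p$ the winner if $\bar Y>\alpha/4$, declare $q$ the winner if $\bar Y<-\alpha/4$, and declare a tie otherwise.
By Hoeffding's inequality, $|\bar Y-\psi|\le\alpha/4$ with probability at least $1-\gamma$.
On this event a winner agrees with the sign of $s$, and a tie gives $|\psi|\le\alpha/2$.
Since $2\Phi(\alpha)-1\ge0.7\alpha$, a tie implies $|s|\le\alpha\sigma=\min\{\tau,\sigma/2\}$.

\emph{(b)} We have $s=\sigma F(\psi)$, where $F(y)=\Phi^{-1}((1+y)/2)$.
From $F(0)=0$ and $F'=\sqrt{\pi/2}\,e^{F^2/2}$, induction shows that the Taylor coefficients $a_k$ of $F$ at $0$ are nonnegative.
As $F$ is analytic on $(-1,1)$, Pringsheim's theorem shows that the series converges to $F$ there.
Since $F(3/4)<2$, we get $0\le a_k\le2(4/3)^k$.
The hypothesis gives $|\psi|\le|s|/\sigma\le\alpha\le1/2$, and $\sigma\alpha\le\tau$.

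Let $\bar Y_1,\dots,\bar Y_{k_0}$ be the means of independent batches of $n_0\ge\alpha^{-2}$ answers.
Define
\[
T=\sigma\sum_{k=1}^{k_0}a_k\bar Y_1\cdots\bar Y_k,
\]
and let $\hat s$ be $T$ clipped to $[-2\tau,2\tau]$.
By independence, $\E T=\sigma\sum_{k\le k_0}a_k\psi^k$.
Therefore
\[
|\E T-s|\le\tau\sum_{k>k_0}a_k2^{1-k}\le8\tau(2/3)^{k_0}\le\frac{\tau}{2\sqrt d}
\]
for a suitable $k_0=O(\ln d)$.

Let $\mathcal E$ be the event that $|\bar Y_j-\psi|\le\alpha/200$ for every $j$.
On $\mathcal E$, all $|\bar Y_j|\le5/8$, so
\[
|T-\E T|\le\frac{\sigma\alpha}{200}\sum_{k\ge1}ka_k(5/8)^{k-1}\le\frac{96}{200}\tau.
\]
Hence $|T|\le2\tau$ and $\hat s=T$ on $\mathcal E$.
In all cases, $|\hat s-T|\le|T|\le8(4/3)^{k_0}\sigma|\bar Y_1|$.
Moreover, $\sigma^2\E\bar Y_1^2\le\sigma^2(\psi^2+1/n_0)\le2\tau^2$.
The Cauchy--Schwarz inequality gives
\[
|\E\hat s-\E T|\le12\tau(4/3)^{k_0}\Pr(\mathcal E^c)^{1/2}.
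\]
Finally, $\Pr(\mathcal E^c)\le2k_0\exp(-n_0\alpha^2/80000)$.
A suitable $n_0=O(\alpha^{-2}\ln d)$ thus makes the last display at most $\tau/(2\sqrt d)$.
The routine uses $k_0n_0$ comparisons. \qed

\subsection{Proof of Lemma~\ref{lem:center}}

Let $\bar c$ and $\Sigma$ be the mean and covariance of the uniform distribution on $K$.
We use four known facts.
\begin{enumerate}
\item The body $K$ contains $\{y:\|y-\bar c\|_{\Sigma^{-1}}\le1\}$ and is contained in $\{y:\|y-\bar c\|_{\Sigma^{-1}}\le d+1\}$ \citep[Theorem~4.1]{kls95}.
\item A half-space with $\bar c$ on its boundary contains at most $1-1/e$ of the volume of $K$ \citep{grunbaum}.
\item A log-concave density on $\R$ with variance $1$ is bounded by $1$ \citep[Lemma~5.5]{lv}.
\item Given a membership oracle for $K$, an inner ball and an outer ball, one can compute $c$ and $\hat\Sigma$ such that $\|c-\bar c\|_{\Sigma^{-1}}\le1/20$ and $\Sigma\preceq\hat\Sigma\preceq4\Sigma$ with probability $1-\gamma$.
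The time is polynomial in $d$, $\ln(1/\gamma)$ and the logarithm of the ratio of the radii \citep{kls97}.
\end{enumerate}
The ellipsoid method finds an inner ball of radius $\rho/2$.
Apply Fact~4 and return $c$ and $S=4d^2\hat\Sigma$.
Then $2d\|u\|_\Sigma\le\|u\|_S\le4d\|u\|_\Sigma$.
Fact~1 gives $c\in K$ and part~(a).
The half-space in~(b) is contained in
\[
\{y:u^T(y-\bar c)\le(1/25+1/20)\|u\|_\Sigma\}.
\]
Marginals of the uniform distribution on $K$ are log-concave.
By Facts~2 and~3, the fraction of the volume in this half-space is at most $1-1/e+0.09<3/4$. \qed

\subsection{Proof of Lemma~\ref{lem:pair}}

Split the samples into $\lceil C\ln d\rceil$ groups of size $100m$.
It suffices to show that each group yields an admissible pair with probability at least $0.03$.

Call a sample $v$ \emph{usable} if it satisfies three conditions:
\begin{enumerate}
\item[(i)] it is responsive;
\item[(ii)] $\|v\|_{\Gamma^{-1}}^2\le1000d$;
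\item[(iii)] $v^Tq\le0.99\|q\|$ for the object $q$ returned for each other sample in its group.
\end{enumerate}
By Markov's inequality, (ii) fails with probability at most $0.001$.
Each $q$ in~(iii) is independent of $v$.
Given $q$, the variable $v^Tq$ is a centered Gaussian with variance at most $\|q\|^2/\Lambda$.
Since $m\le4001\,Cd^2\ln^{3/2}d$, condition~(iii) fails with probability at most
\[
100m\,e^{-0.49\Lambda}\le100m\,d^{-2.05}e^{-0.49C}\le0.001
\]
for large $C$.
The expected fraction of usable samples is thus at least $0.04$.
With probability at least $0.03$ this fraction exceeds $0.01$, and the group then has more than $m$ usable samples.
We show that this produces an admissible pair.

Let $v$ be usable and $p=\NN(v)$.
For $C\ge1000$, condition~(ii) gives $\|v\|^2\le1000d/\Lambda\le d$, and condition~(i) gives $\|p\|\le2\|v\|$.
Consequently,
\[
0\le\ln(1+\|p-c\|^2)\le\ln(17d)\le4\ln d.
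\]
This range is covered by $m$ intervals of length $\rho/5$.
Hence two usable samples have objects $p$ and $q$ whose values lie in the same interval.
Name them so that $\|p\|\ge\|q\|$, and let $v$ be the sample that returned $p$.

The inequality $|e^a-e^b|\le|a-b|\max\{e^a,e^b\}$ gives
\[
\big|\|c-p\|^2-\|c-q\|^2\big|\le\frac\rho5\,(9+2\|p\|^2)\le\frac{9\rho}5N_{pq}.
\]
Thus $|f_{pq}(c)|\le\rho$.
By (i) and (iii),
\[
v^T(p-q)>\frac{1+\|p\|^2}2-0.99\|p\|\ge\frac{1+\|p\|^2}{200}\ge\frac{N_{pq}}{400}.
\]
In particular $p\ne q$, and $1/400\le v^Tu_{pq}\le\|v\|_{\Gamma^{-1}}\|u_{pq}\|_\Gamma$.
With~(ii), this gives $\|u_{pq}\|_\Gamma^2\ge10^{-9}/d$. \qed

\subsection{Proof of Lemma~\ref{lem:explore}}

Call a round \emph{bad} if a call to \textsc{Center} or \textsc{Test} is invalid, or if the routine stops although the probability of a responsive sample is at least $0.05$.
Consider the execution before the first bad round.

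We always have $B(x,\rho)\subseteq K$.
This holds initially.
It is preserved because a valid win for $p$ means $f_{pq}(x)\ge0$, and $f_{pq}$ is $1$-Lipschitz.
Every point $y$ that survives a cut satisfies
\[
-u_{pq}^T(y-c)=f_{pq}(c)-f_{pq}(y)\le2\rho=\frac{\tau/\sqrt d}{100d}<\frac{\|u_{pq}\|_S}{100d}.
\]
By Lemma~\ref{lem:center}(b), each cut multiplies the volume by at most $3/4$.
There are therefore at most $4d\ln(2/\rho)$ cuts.

Each recorded pair multiplies $\det\Gamma^{-1}$ by $1+d\|u\|_\Gamma^2\ge1+10^{-9}$.
After $k$ records, the trace of $\Gamma^{-1}$ is at most $d(\Lambda+k)$.
The arithmetic--geometric mean inequality gives
\[
(1+10^{-9})^k\le(1+k/\Lambda)^d\le(1+k)^d.
\]
Hence $k\le C_0d\ln d$ for an absolute constant $C_0$ that does not depend on $C$.
It follows that $k\tau^2\le C_0/C^2\le1$ for large $C$.

The routine therefore stops or has a bad round within $4d\ln(2/\rho)+C_0d\ln d+1$ rounds.
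By Lemmas~\ref{lem:test}--\ref{lem:pair}, given that no earlier round was bad, a round is bad with probability at most $2d^{-C}+0.97^{C\ln d}$.
The union bound is below $0.01$ for large $C$. \qed

\subsection{Proof of Lemma~\ref{lem:propose}}

After conditioning, the recorded pairs and $\Gamma^{-1}=\Lambda I+d\sum_iu_iu_i^T$ are fixed.
Let $v\sim\N(0,\Gamma)$, and let $x^\circ$ be an object nearest to $x$.
By~\eqref{eq:phase}, $\|x^\circ-x\|\le0.01$ and $\|x^\circ\|\le1.01$.

\paragraph{Step 1: a convex set of harmless perturbations.}
Define the convex function
\[
h(y)=\sup_{p\in\X}\big(2y^Tp-\|p\|^2\big)=\|y\|^2-\dist(y,\X)^2
\]
and the set
\[
A=\big\{y:\ h(y)\le1+\kappa,\ \ h(-y)\le1+\kappa,\ \ \eta\|y\|^2\le\kappa,\ \ |y^Tx^\circ|\le\kappa\big\}.
\]
This set is closed, convex and symmetric, and it contains a neighborhood of $0$.
Since $0\in\X$, we have $\dist(y,\X)\le\|y\|$.
So if $y$ is not responsive, then
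\[
1\ge\|y\|^2-(1+\eta)\dist(y,\X)^2\ge h(y)-\eta\|y\|^2.
\]
Each of $v$ and $-v$ is responsive with probability less than $0.05$.
Applying Markov's inequality to the last two constraints in $A$, we obtain
\[
\Pr(v\notin A)\le0.1+\frac{\eta d}{\Lambda\kappa}+\frac{\|x^\circ\|^2}{\Lambda\kappa^2}\le\frac14
\]
for large $C$.

Let $G(y)=\inf\{t>0:y\in tA\}$, which is a seminorm.
Borell's lemma \citep{borell} states that a symmetric convex set with $\Pr(v\in A)\ge3/4$ satisfies $\Pr(v\notin tA)\le3^{-(t+1)/2}$ for all $t\ge1$.
Integrating over $t$ gives $\E G(v)\le2$.

\paragraph{Step 2: bias and noise.}
Write $\nu_i=u_i^Tx+e_i+\zeta_i$, where $e_i$ is deterministic and $\E\zeta_i=0$.
For a pair recorded with a value, $\zeta_i=0$, and Lemma~\ref{lem:center}(a) gives $|e_i|\le\tau/\sqrt d$.
For a pending pair, Lemma~\ref{lem:test}(b) gives $|e_i|\le\tau/\sqrt d$ and $|\zeta_i|\le4\tau$.
The $\zeta_i$ are independent, because they come from new comparisons.
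Then
\[
\mu=x-\beta+\xi,\qquad
\beta=\Gamma\Big(\Lambda x-d\sum_ie_iu_i\Big),\qquad
\xi=d\,\Gamma\sum_i\zeta_iu_i.
\]

Let $W=[\sqrt\Lambda I,\ \sqrt d\,u_1,\dots,\sqrt d\,u_k]$.
Since $\Gamma=(WW^T)^{-1}$, the matrix $W^T\Gamma W$ is an orthogonal projection.
The vector $\beta$ equals $\Gamma W$ applied to $(\sqrt\Lambda x,-\sqrt d\,e_1,\dots,-\sqrt d\,e_k)$.
Therefore
\begin{equation}\label{eq:bias}
\|\beta\|_{\Gamma^{-1}}^2\le\Lambda\|x\|^2+d\sum_ie_i^2\le\Lambda+k\tau^2\le\Lambda+1.
\end{equation}

The expectation of a convex function does not decrease when a centered variable in $[-4\tau,4\tau]$ is replaced by $4\tau$ times a random sign.
By Jensen's inequality, it does not decrease when that sign is in turn replaced by $\sqrt{\pi/2}\,g$, with $g$ standard normal.
Making these replacements for each $\zeta_i$ gives
\[
\E G(\xi)\le4\tau\sqrt{\pi/2}\ \E G\Big(d\,\Gamma\sum_ig_iu_i\Big).
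\]
The Gaussian vector on the right has covariance $d\,\Gamma(\Gamma^{-1}-\Lambda I)\Gamma\preceq d\,\Gamma$.
Adding an independent centered Gaussian vector to reach covariance $d\,\Gamma$, and using Jensen's inequality again, we find
\[
\E G(\xi)\le4\tau\sqrt{\pi d/2}\ \E G(v)\le11/C.
\]
For large $C$, it follows that $\xi\in\kappa A$ with probability at least $0.99$.

\paragraph{Step 3: canceling the bias.}
For any vector $b$, the symmetry of $A$ gives
\[
\Pr(v-b\in A)=e^{-\|b\|_{\Gamma^{-1}}^2/2}\ \E\big[\cosh(b^T\Gamma^{-1}v)\,\mathbf 1_{v\in A}\big]\ge\tfrac34\,e^{-\|b\|_{\Gamma^{-1}}^2/2}.
\]
Take $b=\beta/\theta$.
By~\eqref{eq:bias} and the choice of $M'$, some $j$ satisfies $v_j-\beta/\theta\in A$, except with probability at most $e^{-4.5}<0.02$.

Put $\theta'=\theta+\kappa=0.461$.
By convexity, $\kappa A+\theta A=\theta'A$.
Thus, with probability at least $0.97$, there is a $j$ for which
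\[
z_j=\frac{x+\xi+\theta(v_j-\beta/\theta)}{1+\theta'}=\frac{x+\theta'y}{1+\theta'}\qquad\text{with }y\in A.
\]

\paragraph{Step 4: the returned object.}
Let $p=\NN(z_j)$.
Every point $q$ satisfies the identity
\[
(1+\theta')\|z_j-q\|^2=\|x-q\|^2+\theta'\|y-q\|^2-\frac{\theta'}{1+\theta'}\|x-y\|^2.
\]
Apply it to both sides of $\|z_j-p\|^2\le(1+\eta)\|z_j-x^\circ\|^2$, and drop a nonpositive term on the right.
This gives
\[
\|x-p\|^2+\theta'\|y-p\|^2\le(1+\eta)\big(\|x-x^\circ\|^2+\theta'\|y-x^\circ\|^2\big).
\]
Because $y\in A$,
\[
\|y-p\|^2\ge\|y\|^2-h(y)\ge\|y\|^2-1.001,
\qquad
\|y-x^\circ\|^2\le\|y\|^2+0.002+1.01^2.
\]
After substitution, the terms in $\|y\|^2$ cancel except for $\theta'\eta\|y\|^2\le\theta'\kappa$.
Hence
\[
\|x-p\|^2\le1.001\,(0.0001+0.461\cdot1.0221)+0.461\cdot1.002<0.94.
\]
In particular $\|p\|\le2$, so $p\in P$. \qed

\subsection{Proof of Lemma~\ref{lem:select}}\label{app:select}

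We first record two properties of a scan of objects in $B(0,2)$ whose tests are all valid.
The distance from the incumbent to $x$ never increases.
Also, a tie between $p$ and $q$ implies
\[
\big|\|x-p\|^2-\|x-q\|^2\big|\le2N_{pq}\tau\le18\tau.
\]
The squared distance of the final incumbent therefore exceeds the minimum over the list by at most $18\tau$.

Let $\omega=10^{-4}$, and take $C$ large enough that $\tau\le\omega$.
The routine \textsc{Select} starts with $K=B(0,2)$ and $V=(\omega^2/20)I$, and repeats the following steps.
\begin{enumerate}
\item Compute $(c,S)=\textsc{Center}(K)$.
Divide $[0,16]$ into $O(d)$ intervals of length $\omega/(100d)$.
Group the objects $p\in P$ by the interval that contains $\|p-c\|^2$, and choose a representative of each group.
\item Look for an object $p$ and its representative $q$ such that $u=u_{pq}$ satisfies both $\|u\|_S>\omega$ and $\|u\|_{V^{-1}}>1$.
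If there is none, scan the representatives and return the result.
\item Call $\textsc{Test}(p,q)$.
On a tie, set $K\gets K\cap\{|f_{pq}|\le2\tau\}$ and $V\gets V+uu^T$.
Otherwise, name the pair so that $p$ is the winner, and set $K\gets K\cap\{f_{pq}\ge-\rho\}$.
\end{enumerate}

Suppose that all calls are valid.
Since $\rho\le\tau$, both updates preserve $B(x,\rho)\subseteq K$.
Two objects in the same group satisfy $|f_{pq}(c)|\le\omega/(200d)$, and we also have $\rho\le\omega/(200d)$.
After a win, every surviving point $y$ thus satisfies
\[
-u_{pq}^T(y-c)\le\frac{\omega}{100d}<\frac{\|u_{pq}\|_S}{100d}.
\]
As in Lemma~\ref{lem:explore}, there are at most $4d\ln(2/\rho)$ wins.
Each tie at least doubles $\det V$.
After $k'$ ties, $2^{k'}\le(1+20k'/(\omega^2d))^d$, which forces $k'\le40d$.

The routine therefore has $O(d\ln d)$ rounds, and the final scan uses $O(d)$ tests.
A union bound over the first invalid call shows that, for large $C$, all calls are valid with probability at least $0.99$.

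In the last round, $c\in K$.
So $\|x-c\|\le3$, and every tied pair satisfies $|u^T(x-c)|\le3\tau$.
For large $C$, this gives
\[
\|x-c\|_V^2\le\frac{9\omega^2}{20}+360\,d\tau^2\le\omega^2.
\]
Let $p\in P$ have representative $q\ne p$.
By the stopping rule, $\|u_{pq}\|_S\le\omega$ or $\|u_{pq}\|_{V^{-1}}\le1$.
In either case $|u_{pq}^T(x-c)|\le\omega$, by Lemma~\ref{lem:center}(a) or by the Cauchy--Schwarz inequality.
Consequently,
\[
\big|\|x-p\|^2-\|x-q\|^2\big|=2N_{pq}|f_{pq}(x)|\le18\Big(\omega+\frac\omega{200d}\Big)\le19\omega.
\]
Together with the scan, the total loss is at most $19\omega+18\tau<0.01$. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Correctness.}
Let $D=\dist(x_t,\X)$.
Suppose that phase $j$ starts with $\|p_j-x_t\|\le r_j$ and $r_j\ge100D$.
Then~\eqref{eq:phase} holds after rescaling.
By Lemmas~\ref{lem:explore}--\ref{lem:select}, each run returns an object at squared distance at most $0.95r_j^2$ with probability more than $1/2$.
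All $L$ runs fail with probability at most $\delta/(2J)$.

In every phase, whether or not~\eqref{eq:phase} holds, the closing scan contains an invalid test with probability at most $\delta/(2J)$.
With probability at least $1-\delta$, none of these failures occurs.
On that event, $\|p_j-x_t\|$ is nonincreasing in $j$.
Moreover, if $\|p_j-x_t\|\le r_j$ and $r_j\ge100D$, the scan property in Appendix~\ref{app:select} gives
\[
\|p_{j+1}-x_t\|^2\le(0.95+18\tau)\,r_j^2\le r_{j+1}^2.
\]
Let $j^*$ be the first index such that $j^*=J$ or $r_{j^*}<100D$.
By induction,
\[
\|p_J-x_t\|\le\|p_{j^*}-x_t\|\le r_{j^*}\le\max\{\varepsilon,100D\}.
\]

\paragraph{Cost.}
The rule for abandoning runs makes the following bounds hold on every execution.
In phase $j$, the rescaled noise level is $\sigma/r_j$.
A run calls \textsc{Test} and \textsc{Measure} $O(d\ln d)$ times.
By Lemma~\ref{lem:test} and~\eqref{eq:param}, it uses
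\[
O\big(d\ln^3d+d^2\sigma^2r_j^{-2}\ln^4d\big)
\]
comparisons.
The closing scan uses $O(L^2(1+d\sigma^2r_j^{-2}\ln d))$ comparisons.
Since $r_{J-1}>\varepsilon$, we have $\sum_{j<J}r_j^{-2}=O(\varepsilon^{-2})$.
The total is therefore
\[
O\big(L^2\ln^4d\cdot(dJ+d^2\sigma^2/\varepsilon^2)\big).
\]

Each of the $JL$ runs makes $O(Md\ln d)+M'=O(d^{10}e^{O(\eta d)})$ index calls.
Apart from processing the answers, it performs $M'd^{O(1)}$ arithmetic operations.
As $J=O(\log(R/\varepsilon))$ and $L=O(\log(J/\delta))$, all the stated bounds follow. \qed

\subsection{Proof of Proposition~\ref{prop:robust}}

In \textsc{Test}, use $\alpha=\min\{\tau/(\sigma\sqrt d),1/2\}$, where $\sigma$ is the rescaled noise level.
If $s\ne0$, the conditional mean of each answer has the sign of $s$ and has absolute value at least $2\Phi(|s|/\sigma)-1$.
By the Azuma--Hoeffding inequality, $\bar Y$ is within $\alpha/4$ of the average of these conditional means with probability at least $1-\gamma$.
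As in Lemma~\ref{lem:test}(a), the verdict is then valid, and a tie implies $|s|\le\tau/\sqrt d$.
If $s=0$, every verdict has these properties.

Include the stronger bound for ties in the definition of validity.
Then the constant $\hat s=0$ satisfies the conclusion of Lemma~\ref{lem:test}(b) for every pending pair, so it can replace \textsc{Measure}.
The rest of the proof is unchanged, except that the term $\sigma^2/\tau^2$ in the cost of a test is multiplied by $d$. \qed

\section{Proof of Theorem~\ref{thm:queries}}\label{app:queries}

The index does not depend on the target, so only comparisons carry information about it.

A maximal subset of $B(0,R)$ with pairwise distances greater than $2\varepsilon$ has at least $(R/2\varepsilon)^d$ points.
Draw the target uniformly from this set.
Once its random choices are fixed, the algorithm has at most $2^Q$ possible outputs, and each is correct for at most one of these targets.
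Thus $2^Q\ge\frac23(R/2\varepsilon)^d$, which gives $Q=\Omega(d\log(R/\varepsilon))$.

Now let $\sigma>0$ and $\lambda=10\varepsilon/\sqrt d$.
Draw the target as $\lambda a$, with $a$ uniform in $\{\pm1\}^d$, and estimate $a$ by the signs of the output.
An output within distance $\varepsilon$ has at most $\varepsilon^2/\lambda^2=d/100$ wrong signs.
The expected fraction of wrong signs is therefore less than $0.35$.

Let $\mathbb P_a$ be the law of the transcript, including the random choices of the algorithm.
Let $a^j$ be $a$ with coordinate $j$ flipped.
The error probabilities for coordinate $j$ under $a$ and $a^j$ sum to at least $1-\mathrm{TV}(\mathbb P_a,\mathbb P_{a^j})$.
So the average of these total variation distances over $a$ and $j$ is at least $0.3$.
By the inequalities of Pinsker and Jensen, the average of $\mathrm{KL}(\mathbb P_a\|\mathbb P_{a^j})$ is at least $0.18$.

An answer is the sign of a Gaussian variable with mean $s_{pq}(x_t)$ and variance $\sigma^2$.
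If the bisector has unit normal $w$, flipping coordinate $j$ changes this mean by $2\lambda|w_j|$.
By data processing, the answer contributes at most $2\lambda^2w_j^2/\sigma^2$ to the divergence.
The chain rule gives
\[
\sum_{j=1}^d\mathrm{KL}(\mathbb P_a\|\mathbb P_{a^j})\le\frac{2\lambda^2Q}{\sigma^2}.
\]
Hence $Q\ge0.09\,d\sigma^2/\lambda^2=9\cdot10^{-4}\,d^2\sigma^2/\varepsilon^2$.
The larger of the two lower bounds is at least half of their sum. \qed

\section{Proof of Theorem~\ref{thm:index}}\label{app:index}

Let $x$ be uniform on the unit sphere, and take $\X=\{0,x\}$, $p_0=0$ and $x_t=x$.
Define $\NN(z)=x$ if $(1+\eta)\|z-x\|^2<\|z\|^2$, and $\NN(z)=0$ otherwise.
This is an index with error $\eta$.

Suppose that $\NN(z)=x$.
Then $z^Tx>0$.
Since $\|z-x\|^2\ge\|z\|^2-(z^Tx)^2$, we also have
\[
\frac{z^Tx}{\|z\|}>\sqrt{\frac\eta{1+\eta}}\ge\sqrt{\eta/2}.
\]
For a unit vector $w$ and $0\le t\le1/\sqrt2$, the cap $\{x:w^Tx\ge t\}$ has measure at most $e^{-dt^2/2}$ \citep[Lemma~2.2]{ball}.
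A fixed call therefore returns $x$ with probability at most $e^{-\eta d/4}$.

Until $x$ is returned, the algorithm holds only one object.
It can neither make a comparison nor output $x$.
Fix its random choices, and consider the at most $Q$ calls that it makes when every reply is $0$.
These calls do not depend on $x$, and the algorithm succeeds only if one of them returns $x$.
Thus $2/3\le Qe^{-\eta d/4}$. \qed

\end{document}
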